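\documentclass[10pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\av}{\mathbf a}
\newcommand{\cv}{\mathbf c}
\newcommand{\dv}{\mathbf d}
\newcommand{\ev}{\mathbf e}
\newcommand{\gv}{\mathbf g}
\newcommand{\uv}{\mathbf u}
\newcommand{\xv}{\mathbf x}
\newcommand{\yv}{\mathbf y}
\newcommand{\zv}{\mathbf z}
\newcommand{\Hv}{\mathbf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Vc}{\mathcal V}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}

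\title{Saturated Snapshot Compressive Imaging of Band-Limited Scenes:\\ Sharp Threshold, Mask Design, and Stable Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In snapshot compressive imaging (SCI), $B$ coded frames are summed on a sensor with $n$ pixels, and bright pixels clip. We determine how much clipping a band-limited scene can tolerate. We consider binary masks, a periodic sensor, and bounded stationary random scenes that depend almost locally on an i.i.d.\ field and whose temporal modes occupy known spatial bands inside the Nyquist square. We prove a sharp threshold for exact recovery within the band-limited class. For Bernoulli masks of density $p\le1/2$, under symmetry conditions on the frames and bands, recovery is possible if the total band area is below $1-p_s-(1-p)^B$ and impossible if it is above. Here $p_s$ is the saturated fraction of pixels. Recovery is stable at every point strictly inside the threshold. Noise with fourth moments at most $\sigma^4$ causes mean squared error $O(\sigma^2+e^{-cn})$. Worst-case noise is amplified by $\exp(O(\sqrt{\log n}))$, and this order is optimal for Bernoulli masks. The SAPnet iteration, with an ideal band filter as its denoiser, reaches the same threshold in time $n^{1+o(1)}$. In the symmetric case we also obtain an explicit mask-design rule. It shows that stronger saturation calls for sparser masks under an ordering condition, but not in general.
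\end{abstract}

\section{Introduction}

Snapshot compressive imaging (SCI) records a video or a spectral cube in one exposure \cite{llull,survey}. Each of $B$ frames passes through its own mask, and the sensor adds up the results. Let $\xv_j\in\R^B$ list the values of the frames at pixel $j$, and let $\dv_j\in\{0,1\}^B$ list the mask values there. A sensor with saturation level $T>0$ reports
\begin{equation}\label{eq:model}
y_j=\min\{\dv_j\cdot\xv_j+z_j,\;T\},
\end{equation}
where $z_j$ is noise. Since many frames are added, a sizeable fraction $p_s$ of the pixels may reach $T$.

Zhao and Jalali \cite{ZJ} began the theory of this model. They bounded the error of a compression-based estimator in terms of $p_s$, derived a rule for the Bernoulli mask density from that bound, and proposed the reconstruction method SAPnet. Their work leaves three questions. First, their bound has a saturation term that persists with no noise, a perfect code and an arbitrarily large sensor. What does saturation really cost? Second, their rule minimizes an upper bound. Which density is actually best? Third, does SAPnet have a guarantee?

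We answer these questions for band-limited scenes. A count of equations suggests that a scene might be recoverable as long as its useful unsaturated pixels outnumber its degrees of freedom. There are two reasons to doubt this. The scene itself chooses which pixels are lost, and for some scenes the count is indeed wrong (Section~\ref{sec:examples}). Moreover, the lost pixels form patches, and extrapolating into a patch is exponentially ill-conditioned. We show that for a broad class of random scenes the count is right, provided it is applied to every temporal subspace. We also show that stability needs no margin beyond strict inequality in this count.

\noindent\textbf{Contributions.} The results below concern known bands, a periodic sensor, and scenes and masks that satisfy Assumption~\ref{as}.
\begin{itemize}
\item We find the threshold for exact recovery within the band-limited class. Inside it we prove a weighted lower Lipschitz bound for the clipped measurement map, with weights that have log-normal tails (Theorem~\ref{thm:main}).
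\item We deduce error bounds with no additive saturation term. The mean squared error is $O(\sigma^2+e^{-cn})$, and the worst-case noise gain for Bernoulli masks is $\exp(\Theta(\sqrt{\log n}))$ (Corollary~\ref{cor:noise}).
\item Under symmetry conditions we solve for the best Bernoulli density, whenever the solution of our design equation is at most $1/2$ (Corollary~\ref{cor:mask}).
\item We prove that SAPnet with an ideal band filter converges geometrically, in almost linear total time, everywhere inside the threshold (Theorem~\ref{thm:sap}).
\end{itemize}
On an infinite sensor, uniqueness extends to all bounded scenes that, jointly with the masks, have completely positive entropy (Theorem~\ref{thm:cpe}). Our signal classes are narrower than the arbitrary compressible classes of \cite{ZJ}. Our constants are not explicit, and we do not treat equality in the threshold condition.

\textbf{Notation.} The Euclidean norm is $\|\cdot\|$. For a lattice point, $|j|$ is its maximum norm. For a planar set, $|S|$ is its area. We write $\clip(t)=\min\{t,T\}$, applied entrywise to vectors. The positive constants $c,C$ may change from line to line. They may depend on $B$, $T$, the signal class and the laws of the scene and masks, but never on $n$ or the noise.

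\section{Related Work}

\subsection{Theoretical analysis of SCI}
Jalali and Yuan \cite{JY} gave recovery guarantees for Gaussian masks, and \cite{ZJmask} treated binary masks. Both assume a linear sensor. The closest work is \cite{ZJ}, from which we take the clipping model, the one-sided residual and the algorithm. These papers prove upper bounds on the error and do not locate a recovery threshold.

\subsection{Saturation and clipping}
Declipping of band-limited signals by convex programming goes back to \cite{abel}. Laska et al.\ \cite{laska} compared discarding saturated measurements with keeping them as inequalities. Guarantees are known for Gaussian or spherical measurement vectors \cite{foucart,abdalla,sechaud}. In those models the measurements of a fixed signal are i.i.d., and each one sees the whole signal. In SCI each measurement sees one pixel, and saturation is clustered.

\subsection{Random sampling of band-limited functions}
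Landau \cite{landau} showed that stable sampling needs a density at least the measure of the spectrum. Uniqueness for random sampling sets is studied in \cite{seip,ghosh}. For random samples of trigonometric polynomials \cite{bass}, the standard guarantee of good conditioning needs logarithmic oversampling \cite{cohen}. Our oversampling factor is any constant above one. We know of no earlier estimate like \eqref{eq:main} in this regime, even for $B=1$ and independent erasures.

The proofs borrow several ideas. The trace count in Lemma~\ref{lem:null} is the usual von Neumann dimension argument \cite{luck}. Its use of one-sided analyticity is in the spirit of \cite{HL,BSW}. Controlling small eigenvalues by large deviations of volume order is familiar from Lifshitz tails \cite{kirsch}, and choosing an auxiliary polynomial by a dimension count is standard in transcendence theory.

\section{Problem Statement}

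\subsection{Band-Limited Signal Class}
The sensor is the torus $(\Z/L\Z)^2$, with $n=L^2$ pixels. We identify fields on it with periodic fields on $\Z^2$. Fix a basis $\phi_1,\dots,\phi_B$ of $\R^B$, such as temporal cosines or material spectra. Fix compact sets $S_b=-S_b\subset(-\frac12,\frac12)^2$, possibly empty, whose boundaries have zero area. Put
\[
V(\omega)=\operatorname{span}\{\phi_b:\omega\in S_b\}.
\]
Let $\Vc$ be the space of real fields $\sum_b\phi_bf_b$ on the sensor such that the discrete Fourier transform of $f_b$ is supported in $S_b$. The signal class is
\[
\Qc=\{\cv\in\Vc:\|\cv\|_\infty\le\rho/2\}.
\]
The decoder knows $\Qc$, $T$ and the masks. It does not know the law of the scene.

\subsection{Scenes, Masks, and Saturated Observations}
Let $(w_j)$ be i.i.d.\ variables on the sensor, extended periodically. A measurable function of $(w_i)_{i\in\Z^2}$ is \emph{local} if it depends on finitely many coordinates.

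\begin{assumption}\label{as}
The scene and masks are $\xv_j=F((w_{j+i})_i)$ and $\dv_j=G((w_{j+i})_i)\in\{0,1\}^B$, where $F$, $G$ and the law of $w_0$ do not depend on $n$. The map $G$ is local. The map $F$ is a uniform limit of local maps, $\sup\|F\|_\infty<\rho/2$, and $\xv\in\Vc$ for every $L$. Finally, $\P(\dv_*\cdot\xv_*=T)=0$, where $(\xv_*,\dv_*)$ denotes $(F,G)$ evaluated on an i.i.d.\ field on all of $\Z^2$.
\end{assumption}

The last condition excludes at most countably many $T$. The main example is $\xv=\sum_b\phi_b(h_b*t_b)$, where $t_b$ is a bounded local texture and $h_b$ is a summable blur with spectrum in $S_b$. When all the blurs agree, this is any locally generated video, with motion and occlusion allowed, seen through band-limiting optics. The masks may be i.i.d.\ Bernoulli, or shifts of one random aperture.

We write $(\Hv\xv)_j=\dv_j\cdot\xv_j$, so that \eqref{eq:model} reads $\yv=\clip(\Hv\xv+\zv)$. The limiting saturated fraction is $p_s=\P(\dv_*\cdot\xv_*\ge T)$. For a subspace $W\subseteq\R^B$, define
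\begin{equation}\label{eq:sq}
s(W)=\int\dim\big(V(\omega)\cap W\big)\,d\omega,\qquad
q(W)=\P\big(\dv_*\not\perp W,\ \dv_*\cdot\xv_*<T\big).
\end{equation}
Thus $s(W)$ counts the degrees of freedom per pixel of the signals with values in $W$, and $q(W)$ is the fraction of pixels that are unsaturated and respond to such signals. Both functions take finitely many values. The total band area is $s=s(\R^B)=\sum_b|S_b|$.

\subsection{Recovery under Saturation}
The residual of a candidate $\cv$, as in \cite{ZJ}, is
\[
e_j(\cv)=\begin{cases}y_j-\dv_j\cdot\cv_j,&y_j<T,\\ \max\{T-\dv_j\cdot\cv_j,0\},&y_j=T.\end{cases}
\]
Let $\Cc\subseteq\Qc$ be a compact codebook of distortion $\delta$, meaning that every point of $\Qc$ is within distance $\sqrt{nB\delta}$ of $\Cc$. The choice $\Cc=\Qc$, $\delta=0$ is allowed. We study
\[
\hat\xv\in\arg\min_{\cv\in\Cc}\|\ev(\cv)\|,\qquad
\hat\xv^{(4)}\in\arg\min_{\cv\in\Qc}\|\ev(\cv)\|_4 .
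\]
The first is the estimator of \cite{ZJ}. The second solves a convex program.

\section{Theoretical Analysis}

The recovery condition is
\begin{equation}\label{eq:cond}
s(W)<q(W)\qquad\text{for every nonzero subspace }W\subseteq\R^B.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(a)] Suppose \eqref{eq:cond} holds. There are an event $\Ec$ with $\P(\Ec)\ge1-Ce^{-cn}$ and random weights $K_j\ge0$ with
\begin{equation}\label{eq:tail}
\P(K_j>e^t)\le Ce^{-ct^2}\qquad(t\ge0),
\end{equation}
such that on $\Ec$ every $\cv\in\Qc$ satisfies
\begin{equation}\label{eq:main}
\|\cv-\xv\|^2\le\sum_jK_j\big(\clip(\dv_j\cdot\cv_j)-\clip(\dv_j\cdot\xv_j)\big)^2 .
\end{equation}
In particular, on $\Ec$ the noiseless snapshot determines $\xv$ within $\Qc$.
\item[(b)] Suppose $s(W)>q(W)$ for some $W$. With probability at least $1-Ce^{-cn}$, some $\cv\in\Qc$ has $\clip(\Hv\cv)=\clip(\Hv\xv)$ and $\|\cv-\xv\|^2\ge cn$.
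\end{enumerate}
\end{theorem}

For given bands, the threshold depends only on the joint law of the scene and masks at one pixel. Clustering of saturated pixels and spatial correlation of the masks affect only the constants. The proof of (a) uses only unsaturated pixels, so the inequalities supplied by saturated pixels do not move the threshold either.

\begin{corollary}\label{cor:noise}
Let Assumption~\ref{as} and \eqref{eq:cond} hold.
\begin{enumerate}
\item[(i)] With probability at least $1-C/n$, for every noise vector $\zv$,
\[
\frac{\|\hat\xv-\xv\|}{\sqrt{nB}}\le e^{C\sqrt{\log n}}\Big(\sqrt{B\delta}+\frac{\|\zv\|}{\sqrt{nB}}\Big).
\]
\item[(ii)] Suppose $\E z_j^4\le\sigma^4$ for all $j$. The noise may depend arbitrarily on the scene and masks. Then
\[
\frac1{nB}\,\E\|\hat\xv^{(4)}-\xv\|^2\le C\sigma^2+Ce^{-cn}.
\]
\item[(iii)] Suppose $s>0$ and the mask entries are i.i.d.\ Bernoulli$(p)$ with $0<p<1$. With probability tending to one, some nonzero $\uv\in\Vc$ satisfies $\|\Hv\uv\|\le e^{-c\sqrt{\log n}}\|\uv\|$.
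\end{enumerate}
\end{corollary}

In (iii), scale $\uv$ so that $\xv+\uv\in\Qc$. The noiseless snapshot of $\xv+\uv$ equals the snapshot of $\xv$ with noise $\Hv\uv$. Hence no estimator can improve the worst-case factor in (i), apart from the constant in its exponent.

For mask design we specialize to the following \emph{symmetric case}.
\begin{itemize}
\item We have $B\ge2$, the scene is nonnegative, and the mask entries are i.i.d.\ Bernoulli$(p)$ and independent of the scene.
\item The probability $\theta_k$ that a pixel with $k$ open frames is unsaturated does not depend on which frames are open, and $\theta_1>\theta_B$. The first part holds, for example, for exchangeable frames.
\item We have $\phi_1=\one$, the other modes span $\one^\perp$ and share one band $S_2$, and $|S_1|\ge|S_2|$. This includes a common band for all frames.
\end{itemize}

\begin{corollary}\label{cor:mask}
Let Assumption~\ref{as} hold in the symmetric case, and put $q_T(p)=1-p_s-(1-p)^B$.
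\begin{enumerate}
\item[(i)] For $p\le1/2$, condition \eqref{eq:cond} is equivalent to $s<q_T(p)$. For every $p$, Theorem~\ref{thm:main}(b) applies if $s>q_T(p)$.
\item[(ii)] The function $q_T$ has a unique maximizer $p_T^*$. It is the root of
\begin{equation}\label{eq:design}
\sum_{k=1}^{B-1}\binom{B-1}{k}(\theta_k-\theta_{k+1})\Big(\frac p{1-p}\Big)^k=\theta_1 .
\end{equation}
We always have $p_T^*\ge1/B$, and $p_T^*\le1/2$ if $\theta_B=0$. Whenever $p_T^*\le1/2$, no density has a larger bandwidth threshold than $p_T^*$.
\item[(iii)] Let $T'>T$ be another such level, with probabilities $\theta'_k$. If $\theta_k\theta'_l\ge\theta_l\theta'_k$ for all $1\le k<l\le B$, then $p^*_{T'}\ge p_T^*$.
\end{enumerate}
\end{corollary}

Parts (ii) and (iii) give conditions under which the design rule of \cite{ZJ} holds for the true threshold. Section~\ref{sec:examples} shows that the ordering condition in (iii) cannot simply be dropped.

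Finally, uniqueness does not need short-range dependence. A stationary field has \emph{completely positive entropy} if every nonconstant finite-valued factor of it has positive entropy. This holds for every measurable shift-equivariant function of an i.i.d.\ field \cite{OW}.

\begin{theorem}\label{thm:cpe}
Let $(\xv,\dv)$ be stationary on $\Z^2$, with binary masks and completely positive entropy. Suppose $\xv=\sum_b\phi_bf_b$, with $f_b$ bounded and its spectrum in $S_b$. Suppose \eqref{eq:cond} holds with $(\xv_*,\dv_*)=(\xv_0,\dv_0)$. Then almost surely no other field of this form has the snapshot $\clip(\Hv\xv)$.
\end{theorem}

\section{Saturation-Aware PnP Reconstruction}

SAPnet \cite{ZJ} is a plug-and-play (PnP) method that alternates a data step with a denoiser $\mathcal D$. With unit step size it reads
\begin{equation}\label{eq:sap}
\xv^0=\mathbf 0,\qquad \xv^{t+1}=\mathcal D\big(\Gamma(\xv^t)\big),\qquad
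\Gamma(\cv)_j=\cv_j+e_j(\cv)\frac{\dv_j}{\|\dv_j\|^2},
\end{equation}
with no correction where $\dv_j=0$. We take $\mathcal D$ to be the orthogonal projection onto $\Vc$. The method is then an alternating projection scheme \cite{youla}, and for fixed $B$ one iteration costs $O(n\log n)$ operations by the FFT.

\begin{theorem}\label{thm:sap}
Let Assumption~\ref{as} and \eqref{eq:cond} hold. There are $\eta>0$, independent of $n$, and $\kappa_n=e^{C\sqrt{\log n}}$ with the following property. With probability at least $1-C/n$, for all $\zv$ with $\|\zv\|_\infty\le\eta$ and all $t$,
\[
\|\xv^t-\xv\|\le e^{-t/\kappa_n}\|\xv\|+\kappa_n\|\zv\|.
\]
\end{theorem}

Without noise, relative error $\epsilon\le1/2$ therefore costs $n^{1+o(1)}\log(1/\epsilon)$ operations. The theorem makes no claim about learned denoisers.

\section{Examples}\label{sec:examples}

\textbf{Number of frames.} In the symmetric case with a common optical band $S$ and $p\le1/2$, the threshold is
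\[
B\,|S|=1-p_s-(1-p)^B.
\]

\textbf{Nearly uniform brightness.} Suppose all scene values lie in $(T/(N+1),T/N)$, where $1\le N<B$. Then $\theta_k=1$ for $k\le N$ and $\theta_k=0$ otherwise, so \eqref{eq:design} gives
\[
p_T^*=\Big(1+\tbinom{B-1}{N}^{1/N}\Big)^{-1}.
\]
This rises from $1/B$ to $1/2$ as $N$ grows. For $B=8$ and $N=2$ we get $p_T^*\approx0.18$ and $q_T(p_T^*)\approx0.63$, against $q_T(1/2)\approx0.14$. The best Bernoulli mask still saturates about $16\%$ of the pixels.

\textbf{A bright minority.} Let $B=8$, and let a static scene have value $1$ with probability $1/4$ and value $0$ otherwise. Equation \eqref{eq:design} gives $p_T^*=4/11\approx0.36$ at $T=3/2$, and $p_T^*=2/(2+\sqrt{21})\approx0.30$ at $T=5/2$. Here stronger saturation calls for a denser mask. A union of large random squares, blurred by a nonnegative band-limited kernel, approximates this one-pixel law arbitrarily well. The root of \eqref{eq:design} is continuous in $(\theta_k)$, so the reversal also occurs under Assumption~\ref{as}.

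\textbf{Stripes.} Let $B=1$, $\dv\equiv1$ and $T=1/2$. Let $\xv$ be the indicator of every third column, with a uniformly random phase. This scene is stationary, its spectrum has area zero, and two thirds of its pixels are unsaturated. Yet $2\xv$ has the same snapshot. So stationarity alone does not suffice in Theorem~\ref{thm:cpe}.

\section{Proofs of Main Results}

We first exclude null vectors on the infinite lattice. This implies that a large box has few approximate null vectors, with overwhelming probability. We then show that a single signal that is nearly invisible in a box would generate many approximate null vectors.

We use two classical inequalities.
\begin{itemize}
\item \emph{McDiarmid} \cite{mcd}. If $X$ is a function of $m$ independent variables, and changing one of them changes $X$ by at most $\beta$, then $\P(X\ge\E X+t)\le\exp(-2t^2/(m\beta^2))$.
\item \emph{Mahler} \cite{mahler}. Let $P$ be a bivariate polynomial of degree at most $k$ in each variable. The sum of the moduli of its coefficients is at most $4^k$ times the geometric mean of $|P|$ over $|\zeta_1|=|\zeta_2|=1$.
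\end{itemize}

Let $V^r$ and $s^r$ be defined from the enlarged bands $S_b+[-r,r]^2$. We always take $r\in(0,1)$ so small that the bands enlarged by $2r$ lie in $(-\frac12,\frac12)^2$. By compactness, $s^r(W)\to s(W)$ uniformly in $W$ as $r\to0$. Define
\[
\Hc^r(W)=\{\uv\in\ell^2(\Z^2;\R^B):\hat\uv(\omega)\in (V^r(\omega)\cap W)\otimes\mathbb C\text{ for a.e.\ }\omega\},\qquad \Hc^r=\Hc^r(\R^B).
\]
Each diagonal block of the orthogonal projection onto $\Hc^r(W)$ has trace $s^r(W)$.

\subsection{No Null Vectors on the Infinite Lattice}

For a stationary field $\av$ on $\Z^2$ with values in $\{0,1\}^B$, put $(A\uv)_j=\av_j\cdot\uv_j$. Let $v=(1,\sqrt2)/2$, and let $\Fc_m$ be the $\sigma$-field generated by $\{\av_j:j\cdot v\le-m\}$.

\begin{lemma}\label{lem:null}
Suppose $\bigcap_m\Fc_m$ is trivial and $\P(\av_0\not\perp W)>s^{2r}(W)$ for all $W\ne0$. Then almost surely $A$ is injective on $\Hc^r$.
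\end{lemma}

\begin{proof}
Let $\mathcal N=\Hc^r\cap\ker A$. Let $W$ be the smallest deterministic subspace that almost surely contains $\{\uv_0:\uv\in\mathcal N\}$. By stationarity, $\mathcal N\subseteq\Hc^r(W)$ almost surely. Suppose $W\neq0$, and write $\Hc=\Hc^{2r}(W)$.

Let $U$ be the partial isometry in the polar decomposition of $A$ composed with the projection onto $\Hc$. Then $UU^*$ projects onto $\overline{A\Hc}$, and $U^*U$ projects onto a subspace of $\Hc$. By stationarity, the blocks $U_{0,j}$ and $U_{-j,0}$ have the same law. Writing $\delta_0$ for the unit impulse at the origin, we obtain
\[
\P(\delta_0\in\overline{A\Hc})\le\E(UU^*)_{00}=\sum_j\E\|U_{0,j}\|^2=\E\tr(U^*U)_{00}\le s^{2r}(W)<\P(\av_0\not\perp W).
\]
Hence there is a binary vector $\xi\not\perp W$ for which
\[
E_1=\{\av_0=\xi,\text{ and some }\gamma\in\ell^2(\Z^2)\text{ with }\gamma_0\ne0\text{ is orthogonal to }A\Hc\}
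\]
has positive probability. By minimality of $W$, so does
\[
E_2=\{\text{some }\uv\in\Hc^r(W)\cap\ker A\text{ has }\xi\cdot\uv_0\ne0\}.
\]
By reverse martingale convergence, $\E[\P(E_1|\Fc_m)\P(E_2|\Fc_m)]\to\P(E_1)\P(E_2)>0$. Fix a large $m$ and take two conditionally independent copies of the field given $\Fc_m$. This yields patterns $\av\in E_1$ and $\av'\in E_2$ that agree on $\{j\cdot v\le-m\}$. Take $\gamma$ for $\av$ and $\uv$ for $\av'$, and put $\beta_j=\gamma_j\,\av_j\cdot\uv_j$. Then $\beta$ is summable, $\beta_0\ne0$, and $\beta_j=0$ when $j\cdot v\le-m$. Therefore
\[
f(\tau)=\sum_j\beta_je^{2\pi\mathrm i\tau\, j\cdot v}
\]
is analytic in the upper half-plane and continuous up to the real axis.

For real $|\tau|\le r$, multiplying $\uv$ by $\cos(2\pi\tau\,j\cdot v)$ or $\sin(2\pi\tau\,j\cdot v)$ gives an element of $\Hc$. Since $\gamma\perp A\Hc$, we get $f(\tau)=0$. By the reflection principle, $f\equiv0$. But $j\cdot v\ne0$ for $j\neq0$, so the mean of $f$ over the real line is $\beta_0\neq0$. This contradiction shows that $W=0$.
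\end{proof}

\subsection{A Local Sampling Inequality}

Let Assumption~\ref{as} and \eqref{eq:cond} hold. For $\eta>0$, choose a local map that is uniformly within $\eta$ of $F$ in the $\ell^1$ norm of $\R^B$, and let $\tilde\xv$ be the field it generates. On both the sensor and the infinite lattice, set
\[
\av_j=\dv_j\,1\{\dv_j\cdot\tilde\xv_j<T-2\eta\}.
\]
For some fixed $R$, the vector $\av_j$ depends only on the $w_i$ with $|i-j|\le R$. Moreover,
\begin{equation}\label{eq:margin}
\av_j\ne0\quad\Longrightarrow\quad\av_j=\dv_j\ \text{ and }\ \dv_j\cdot\xv_j<T-\eta .
\end{equation}
On the infinite lattice, $\P(\av_0\not\perp W)\ge q(W)-\P(T-3\eta\le\dv_*\cdot\xv_*<T)$. The gap in \eqref{eq:cond} is uniform in $W$, so we can fix $\eta$ and $r$ such that $\P(\av_0\not\perp W)>s^{2r}(W)$ for all $W\ne0$. Kolmogorov's zero--one law makes $\bigcap_m\Fc_m$ trivial. Thus Lemma~\ref{lem:null} applies.

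Let $\psi(j)=|j|^{-3}/32$ for $j\neq0$, and $\psi(0)=0$. Then $\sum_{j\in\Z^2}\psi(j)=\pi^2/24<1/2$.

\begin{lemma}\label{lem:local}
There are constants $C_1,C_2,k_0$ such that the following holds for all large $L$, every pixel $i$ and every integer $k_0\le k\le L/(4C_1)$. With probability at least $1-e^{-ck^2}$, every $\uv\in\Vc$ satisfies
\begin{equation}\label{eq:local}
\|\uv_i\|\le e^{C_2k}\Big(\sum_{|j-i|\le C_1k}(\av_j\cdot\uv_j)^2\Big)^{1/2}+\sum_{j\in\Z^2}\psi(j-i)\|\uv_j\|.
\end{equation}
\end{lemma}

\begin{proof}
By stationarity we may take $i=0$. Put $D=2/r$, $C_1=\lceil e^9D^3\rceil$ and $\Lambda=\{j:|j|\le C_1k\}$. The box $\Lambda$ has at most $9C_1^2k^2$ points.

\emph{Step 1: few small eigenvalues.} On the infinite lattice, let $\Pi$ be the projection onto $\Hc^r$ and let
\[
M=A^*A+I-\Pi\succeq0.
\]
By Lemma~\ref{lem:null}, $\ker M=0$ almost surely. So $\lambda(M+\lambda)^{-1}\to0$ strongly as $\lambda\downarrow0$. By bounded convergence we can fix $\lambda\in(0,1)$, independent of $k$, with
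\[
\E\tr\big[\lambda(M+\lambda)^{-1}\big]_{00}\le\frac1{36C_1^2}.
\]
Let $M_\Lambda$ be the principal submatrix of $M$ on $\Lambda$, and let $N$ count its eigenvalues in $[0,\lambda]$. A positive definite operator $X$ satisfies $(X_\Lambda)^{-1}\preceq(X^{-1})_\Lambda$. Hence
\[
\E N\le2\,\E\tr\big[\lambda(M_\Lambda+\lambda)^{-1}\big]\le\frac{2\cdot9C_1^2k^2}{36C_1^2}=\frac{k^2}2 .
\]
The matrix $M_\Lambda$ depends only on $(\av_j)_{j\in\Lambda}$, and so on $O(k^2)$ of the variables $w_j$. Changing one of them perturbs $M_\Lambda$ by a matrix of rank at most $2(2R+1)^2$, and changes $N$ by at most that amount. McDiarmid's inequality gives $\P(N\ge k^2)\le e^{-ck^2}$.

For large $L$ we have $2C_1k+2R+1\le L$, so $(\av_j)_{j\in\Lambda}$ has the same law on the sensor as on the infinite lattice. From now on we build $M_\Lambda$ from the sensor pattern and the same $\Pi$. We show that $N<k^2$ implies \eqref{eq:local}.

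\emph{Step 2: a space of multipliers.} Consider the $k^2$-dimensional space of real polynomials
\[
P(\zeta)=\sum_{0\le l,m<k}\alpha_{lm}(\zeta_1/k)^l(\zeta_2/k)^m,\qquad\|P\|_1=\sum_{l,m}|\alpha_{lm}|,
\]
and the window
\begin{equation}\label{eq:window}
h(\zeta)=\prod_{\nu=1}^2\left(\frac{\sin(\zeta_\nu/(Dk))}{\zeta_\nu/(Dk)}\right)^{2k}.
\end{equation}
The function $Ph$ lies in $L^2(\R^2)$ and has its spectrum in $[-r,r]^2$. For real $t$,
\[
\max\{1,|t|/k\}^k\min\{1,Dk/|t|\}^{2k}\le D^k\min\{1,Dk/|t|\}^k.
\]
So if $\|P\|_1=1$, then
\begin{equation}\label{eq:upper}
|Ph(j)|\le D^{2k}\quad\text{for all }j,\qquad |Ph(j)|\le e^{-9k}\big(C_1k/|j|\big)^k\quad\text{for }j\notin\Lambda .
\end{equation}

\emph{Step 3: no multiplier cancels the signal.} Extend $\uv\in\Vc$ to the entire trigonometric polynomial $\uv(\zeta)$ with frequencies in $(-\frac12,\frac12)^2$. For $\|P\|_1=1$, put $\gv=Ph\,\uv$. The restriction of $\gv$ to $\Z^2$ lies in $\Hc^r$, and we write $\|\gv\|$ for its $\ell^2$ norm. We claim that
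\begin{equation}\label{eq:lower}
\|\gv\|\ge e^{-8k}\|\uv_0\|.
\end{equation}
Assume $\uv_0\ne0$, and let $f(\zeta)=h(\zeta)\,\uv_0^\top\uv(\zeta)/\|\uv_0\|$, so that $f(0)=\|\uv_0\|$. Consider the torus $|\zeta_1|=|\zeta_2|=k$. By subharmonicity in each variable, the mean of $\log|f|$ on it is at least $\log\|\uv_0\|$. By Mahler's inequality, the mean of $\log|P|$ is at least $-k\log4$. Hence at some point $\zeta$ of this torus,
\[
\|\gv(\zeta)\|\ge|P(\zeta)f(\zeta)|\ge4^{-k}\|\uv_0\|.
\]
On the other hand, the Fourier transform of $\gv$ on $\R^2$ is supported in $(-\frac12,\frac12)^2$, so its $L^2$ norm equals $\|\gv\|$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\|\gv(\zeta)\|\le e^{\pi(|\operatorname{Im}\zeta_1|+|\operatorname{Im}\zeta_2|)}\|\gv\|\le e^{2\pi k}\|\gv\|.
\]
Since $2\pi+\log4<8$, this proves \eqref{eq:lower}.

\emph{Step 4: choice of the multiplier.} Write $\gv=\gv'+\gv''$ on $\Z^2$, with $\gv'$ supported in $\Lambda$ and $\gv''$ outside it. The map $P\mapsto\gv'$ is linear and $N<k^2$. So we can choose $P$, with $\|P\|_1=1$, for which $\gv'$ is orthogonal to all eigenvectors of $M_\Lambda$ with eigenvalue at most $\lambda$. As $(I-\Pi)\gv=0$,
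\[
\lambda\|\gv'\|^2\le\|A\gv'\|^2+\|(I-\Pi)\gv'\|^2\le\|A\gv'\|^2+\|\gv''\|^2 .
\]
Thus $\|\gv\|\le\lambda^{-1/2}(\|A\gv'\|+2\|\gv''\|)$. Inserting \eqref{eq:upper} and \eqref{eq:lower} gives, for $k\ge3$,
\[
\|\uv_0\|\le\frac{e^{8k}D^{2k}}{\sqrt\lambda}\Big(\sum_{j\in\Lambda}(\av_j\cdot\uv_j)^2\Big)^{1/2}
+\frac{2e^{-k}(C_1k)^3}{\sqrt\lambda}\sum_{j\notin\Lambda}\frac{\|\uv_j\|}{|j|^3}.
\]
This implies \eqref{eq:local} once $C_2$ and $k_0$ are large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
By increasing $C$, we may assume that $n$ is large.

\emph{Part (a).} Let $k_i$ be the least integer in $[k_0,L/(4C_1)]$ for which \eqref{eq:local} holds for all $\uv\in\Vc$. Let $\Ec$ be the event that every $k_i$ exists. Lemma~\ref{lem:local} at the largest scale and a union bound give $\P(\Ec^c)\le Ce^{-cn}$.

On $\Ec$, apply \eqref{eq:local} with $k=k_i$ and take the $\ell^2$ norm over the pixels $i$. By Young's inequality the last term contributes at most $\|\uv\|/2$. Therefore
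\begin{equation}\label{eq:linear}
\|\uv\|^2\le\sum_jK_j'(\av_j\cdot\uv_j)^2\quad\text{for all }\uv\in\Vc,\qquad
K_j'=4\sum_{i:\,|i-j|\le C_1k_i}e^{2C_2k_i},
\end{equation}
where distances are measured on the torus. Set $K_j'=0$ outside $\Ec$.

Let $k\ge k_0$. If every $i$ in the sum has $k_i\le k$, then $K_j'\le36C_1^2k^2e^{2C_2k}\le e^{Ck}$. If $k_i=l>k$, then \eqref{eq:local} fails at scale $l-1$. Hence
\[
\P(K_j'>e^{Ck})\le\sum_{l>k}9C_1^2l^2e^{-c(l-1)^2}\le Ce^{-ck^2},
\]
so $K_j'$ satisfies \eqref{eq:tail}.

Now let $\cv\in\Qc$ and $\uv=\cv-\xv$, and consider a pixel with $\av_j\neq0$. Recall \eqref{eq:margin}. If $\dv_j\cdot\cv_j\le T$, the two clipped values differ by exactly $\av_j\cdot\uv_j$. Otherwise they differ by more than $\eta$, while $|\av_j\cdot\uv_j|\le B\rho$. So \eqref{eq:main} holds with $K_j=\max\{1,B\rho/\eta\}^2K'_j$.

\emph{Part (b).} Put $\epsilon=(s(W)-q(W))/4$. Since $\P(\dv_*\cdot\xv_*=T)=0$, we can choose $\eta>0$ with
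\[
\P(\dv_*\not\perp W,\ \dv_*\cdot\xv_*<T+3\eta)\le q(W)+\epsilon,\qquad \sup\|F\|_\infty+\eta\le\rho/2 .
\]
Take a local approximation $\tilde\xv$ within $\eta$ as before, and let
\[
J=\{j:\dv_j\not\perp W,\ \dv_j\cdot\tilde\xv_j<T+2\eta\}.
\]
By McDiarmid's inequality, $J$ has at most $(q(W)+2\epsilon)n$ elements with probability at least $1-e^{-cn}$.

The $W$-valued elements of $\Vc$ form a space of dimension $\sum_\omega\dim(V(\omega)\cap W)$, summed over the $n$ grid frequencies. The bands have boundaries of zero area, so this is $(s(W)+o(1))n$. Imposing $\dv_j\cdot\uv_j=0$ for $j\in J$ leaves a subspace of dimension at least $\epsilon n$. Intersect it with the cube $\|\uv\|_\infty\le\eta/B$, and let $\uv$ be a vertex of the resulting polytope. At least $\epsilon n$ coordinates of $\uv$ equal $\pm\eta/B$. So $\cv=\xv+\uv$ lies in $\Qc$ and $\|\cv-\xv\|^2\ge\epsilon\eta^2n/B^2$.

If $j\in J$ or $\dv_j\perp W$, then $\dv_j\cdot\uv_j=0$. At every other pixel, $\dv_j\cdot\xv_j\ge T+\eta$ and $|\dv_j\cdot\uv_j|\le\eta$, so both scenes saturate. The snapshots agree. \qed

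\subsection{Proof of Corollary~\ref{cor:noise}}
The definition of the residual gives $|e_j(\xv)|\le|z_j|$ and $|y_j-\clip(\dv_j\cdot\cv_j)|\le|e_j(\cv)|$. Hence
\begin{equation}\label{eq:res}
|\clip(\dv_j\cdot\cv_j)-\clip(\dv_j\cdot\xv_j)|\le|e_j(\cv)|+|z_j|.
\end{equation}

(i) By \eqref{eq:tail} and a union bound, with probability at least $1-C/n$ the event $\Ec$ holds and $\max_jK_j\le e^{C\sqrt{\log n}}$. The map $\ev$ is $\sqrt B$-Lipschitz. Comparing $\hat\xv$ with the codeword nearest to $\xv$ gives $\|\ev(\hat\xv)\|\le\|\zv\|+\sqrt B\sqrt{nB\delta}$. Now apply \eqref{eq:res} and \eqref{eq:main}.

(ii) We have $\|\ev(\hat\xv^{(4)})\|_4\le\|\zv\|_4$. On $\Ec$, the bounds \eqref{eq:main} and \eqref{eq:res} with the Cauchy--Schwarz inequality give
\[
\|\hat\xv^{(4)}-\xv\|^2\le4\Big(\sum_jK_j^2\Big)^{1/2}\Big(\sum_jz_j^4\Big)^{1/2}.
\]
By \eqref{eq:tail}, $\E K_j^2\le C$. A second use of Cauchy--Schwarz bounds the expectation of the right side by $Cn\sigma^2$. Outside $\Ec$ the squared error is at most $nB\rho^2$.

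(iii) Since $s>0$, some $S_b$ contains $\pm\omega_0+[-r',r']^2$ with $r'>0$. Let $h$ be the window \eqref{eq:window} with $D=2/r'$. From $|h(j)|\le(Dk/|j|)^{2k}$ we get $\sum_{|j|>3Dk}|h(j)|\le e^{-k}$ for large $k$.

Take $k=\lfloor c\sqrt{\log n}\rfloor$ with $c$ small. All mask entries in a given box of radius $3Dk$ vanish with probability at least $(1-p)^{B(6Dk+1)^2}\ge n^{-1/2}$. The sensor contains at least $cn/\log n$ disjoint boxes of this size. So with probability tending to one, one of them is closed. Translate its center to the origin, and let $\uv$ be the periodization of $\phi_b\,h(j)\cos(2\pi\omega_0\cdot j)$. Then $\uv\in\Vc$, $\|\uv\|\ge(1-e^{-k})\|\phi_b\|$ and $\|\Hv\uv\|\le\sqrt B\,e^{-k}\|\phi_b\|$. \qed

\subsection{Proof of Corollary~\ref{cor:mask}}
Nonnegativity gives $\theta_1\ge\dots\ge\theta_B$. A closed pixel never saturates, so
\[
q_T(p)=q(\R^B)=\sum_{k=1}^B\binom Bkp^k(1-p)^{B-k}\theta_k .
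\]

(i) Taking $W=\R^B$ proves everything except that $s<q_T(p)$ implies \eqref{eq:cond} when $p\le1/2$. Let $\Delta(W)=q(W)-s(W)$. Comparing the indicators and the dimensions in \eqref{eq:sq} pointwise gives
\[
\Delta(W+W')+\Delta(W\cap W')\le\Delta(W)+\Delta(W').
\]
So a sum of minimizers of $\Delta$ is a minimizer, and there is a largest minimizer $W^*$. If \eqref{eq:cond} fails, then $W^*\ne0$ and $\Delta(W^*)\le0$. The function $\Delta$ is invariant under permutations of the frames, and hence so is $W^*$. Therefore $W^*$ is $\R\one$, $\one^\perp$ or $\R^B$.

Now $\Delta(\R\one)\ge\Delta(\R^B)=q_T(p)-s>0$. For $p\le1/2$ we also have $q_T(p)\ge Bp^{B-1}(1-p)\theta_{B-1}\ge Bp^B\theta_B$. Together with $s\ge B|S_2|$, this gives
\[
\Delta(\one^\perp)=q_T(p)-p^B\theta_B-(B-1)|S_2|\ge(1-1/B)\big(q_T(p)-s\big)>0.
\]
All three cases are excluded, so \eqref{eq:cond} holds.

(ii) With $\tau=p/(1-p)$,
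\[
q_T'(p)=B(1-p)^{B-1}\Big[\theta_1-\sum_{k=1}^{B-1}\binom{B-1}k(\theta_k-\theta_{k+1})\tau^k\Big].
\]
The bracket decreases strictly from $\theta_1>0$ to $-\infty$, which proves uniqueness and \eqref{eq:design}. At $\tau=1/(B-1)$ we have $\binom{B-1}k\tau^k\le1$, so the bracket is at least $\theta_B\ge0$. At $\tau=1$ it is at most $\theta_B$. These give the two bounds on $p_T^*$. The last claim follows from (i).

(iii) The ratio $q_{T'}(p)/q_T(p)$ equals $\sum_{k\ge1}\binom Bk\theta_k'\tau^k\big/\sum_{k\ge1}\binom Bk\theta_k\tau^k$. Its derivative in $\tau$ has the sign of
\[
\sum_{k<l}(l-k)\binom Bk\binom Bl(\theta_k\theta_l'-\theta_l\theta_k')\tau^{k+l-1}\ge0.
\]
Since $q_T$ increases on $(0,p_T^*)$, so does $q_{T'}$. Hence $p_{T'}^*\ge p_T^*$. \qed

\subsection{Proof of Theorem~\ref{thm:cpe}}
Let $\av_j=\dv_j1\{\dv_j\cdot\xv_j<T\}$, which is a finite-valued stationary field. Let $\av^-=(\av_j)_{j\cdot v<0}$ be its past in the invariant total order defined by $v$. We use Pinsker's formula \cite{HXY}: the entropy rates of jointly stationary finite-valued fields $\av,\chi$ satisfy
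\[
\mathsf h(\av)=H(\av_0\mid\av^-),\qquad \mathsf h(\av,\chi)=\mathsf h(\chi)+H(\av_0\mid\av^-,\chi).
\]
Take $E\in\bigcap_m\Fc_m$, and let $\chi_j$ be the indicator of its shift by $j$. The $\sigma$-field $\bigcap_m\Fc_m$ is shift-invariant, so the whole field $\chi$ is a function of $\av^-$. Thus $\mathsf h(\av,\chi)=\mathsf h(\chi)+\mathsf h(\av)$. But $\chi$ is a factor of $\av$, so $\mathsf h(\av,\chi)=\mathsf h(\av)$. Hence $\mathsf h(\chi)=0$, and completely positive entropy forces $\P(E)\in\{0,1\}$.

By \eqref{eq:cond}, Lemma~\ref{lem:null} now applies for small $r$. Let $\uv$ be the difference between $\xv$ and another admissible field with the same snapshot. Then $\av_j\cdot\uv_j=0$ for all $j$. Take a real Schwartz function $\varphi$ with $\varphi(0)=1$ and spectrum in $[-r,r]^2$. For each $i$, the field $\varphi(\cdot-i)\uv$ lies in $\Hc^r\cap\ker A=\{0\}$. So $\uv_i=0$. \qed

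\subsection{Proof of Theorem~\ref{thm:sap}}
Take $\eta$ as in \eqref{eq:margin}. With probability at least $1-C/n$, inequality \eqref{eq:linear} holds and $2B\max_jK_j'\le\kappa_n$.

At each pixel, $\Gamma$ is the identity or the projection onto a hyperplane or half-space, so it is nonexpansive. If $\av_j\ne0$, then $y_j<T$ by \eqref{eq:margin}, and $\Gamma$ projects onto a hyperplane with normal $\av_j$. For $\uv=\xv^t-\xv\in\Vc$, it follows from \eqref{eq:linear} that
\[
\|\Gamma(\xv^t)-\Gamma(\xv)\|^2\le\|\uv\|^2-\frac1B\sum_j(\av_j\cdot\uv_j)^2\le\Big(1-\frac2{\kappa_n}\Big)\|\uv\|^2 .
\]
Also $\|\Gamma(\xv)-\xv\|\le\|\zv\|$, and $\mathcal D$ is nonexpansive and fixes $\xv$. Therefore
\[
\|\xv^{t+1}-\xv\|\le(1-1/\kappa_n)\|\xv^t-\xv\|+\|\zv\|.
\]
Iterating this bound proves the theorem. \qed

\section{Conclusion}
For the band-limited random scenes studied here, saturation lowers the recoverable bandwidth by exactly the measurements that it removes. Strictly inside the resulting threshold, recovery is exact, its mean squared error is at most proportional to the noise level $\sigma^2$ up to an exponentially small term, and SAPnet with a band filter converges in almost linear time. In the symmetric case, the threshold reduces the choice of Bernoulli density to one equation. The behavior of the constants near the threshold, unknown bands, and learned denoisers are not addressed by our proofs.

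\end{document}
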